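# Exactness and Linear Convergence of the Multiplier Method for Free Endpoint Optimal Control Problems with Almost Every Continuous Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hestenes' multiplier method is studied for nonlinear free endpoint problems with a compact control set, bounded dynamics, and data having two bounded derivatives in the state. No convexity, Legendre, Riccati, or switching condition is imposed. For almost every continuous forcing term, in the sense of prevalence, a finite penalty constant makes the augmented functional globally exact. If the subproblems are minimized globally, a large fixed constant gives linear convergence of the multipliers from every starting value. The same holds without forcing, for almost every continuous linear term in the running cost and almost every initial state. With terminal constraints, exactness is equivalent to a finite-dimensional condition for almost all forcings and targets.

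**Key Words.** Optimal control, multiplier methods, quadratic growth, prevalence, convergence rate.

## 1. Introduction

Hestenes (Refs. 1 and 2) removed the differential equation from an optimal control problem by adding a multiplier term and a quadratic penalty to the cost. The attraction of this method is that the penalty constant can stay finite. Glad (Ref. 3) proved that a finite constant gives a local minimum when $H_{uu}>0$ and a Riccati equation is solvable, and obtained local linear convergence of the multipliers. Hager (Ref. 4) and Ito and Kunisch (Ref. 5) admit inequality constraints, but also assume a coercive second variation. Such hypotheses concern the unknown solution, and $H_{uu}>0$ fails whenever the control enters linearly. They leave open whether the method works on a typical problem.

In finite dimensions, second-order sufficiency holds for almost every perturbation of a smooth program (Ref. 6). In general, exactness means that a paraboloid supports the perturbed optimal value from below (Ref. 7). In Hilbert space this happens on a dense set (Ref. 8), but Alexandrov's theorem, which would give it almost everywhere, fails (see Ref. 9). The generic second-order results of Refs. 10 and 11 for control problems require a regular Hamiltonian. For affine problems, Ref. 12 obtains a strict bang-bang minimizer under generic linear perturbations.

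Here the second-order hypotheses are removed for almost every problem. Under the smoothness and boundedness assumptions of Section 2, Section 3 proves global exactness for free endpoint problems with almost every continuous forcing. It also gives a tail estimate of optimal order for the penalty constant. Section 4 proves quadratic growth for almost every linear perturbation of the cost, and treats terminal constraints. Section 5 deals with the iteration.

The main new step is a random mixing of two nearly optimal controls, designed so that the bilinear term known from Goh's condition (Ref. 14) cancels in the mean. Two devices are borrowed: the rotation of a Gaussian pair, due to Maurey and Pisier (Ref. 15), and the crossing of trajectories in Mather's graph theorem (Ref. 16).

## 2. Problem Formulation

Time is scaled to $[0,1]$. Given a forcing $w\in L^2=L^2([0,1];R^n)$, the cost

$$I(u,w)=\int_0^1L(x,u,t)\,dt+F(x(1)),\qquad \dot x=f(x,u,t)+w(t),\quad x(0)=a, \tag{1}$$

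is to be minimized over all measurable $u:[0,1]\to U$. The standing assumptions are these.

(i) $U$ is a compact metric space.

(ii) $f,L,F$ and their first two derivatives in $x$ are continuous.

(iii) $f$ is bounded, and so are the first two derivatives in $x$ of $f,L,F$.

The norm and scalar product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_0$ is the essential supremum norm. For $v\in L^2$, write

$$Z(t)=\int_0^tv\,ds,\qquad [v]=\|Z\|_0\le\|v\|.$$

Let $H=L+p^Tf$. The state in (1) is denoted by $x_{u,w}$. Its costate $p_{u,w}$ solves

$$-\dot p=H_x^T(x_{u,w},u,p,t),\qquad p(1)=F_x^T(x_{u,w}(1)).$$

The optimal value and the optimality gap are

$$V(w)=\inf_uI(u,w),\qquad G(u,w)=I(u,w)-V(w).$$

The infimum need not be attained. By Appendix A, $p_{u,w}$ and $\dot p_{u,w}$ are uniformly bounded, and there is a constant $C_0$ with the following property. Replacing $w$ by $w+v$ changes each of $x,p,\dot p,I$ by at most $C_0[v]$, uniformly in $t$, and

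$$|I(u,w+v)-I(u,w)-\langle p_{u,w},v\rangle|\le C_0[v]^2. \tag{2}$$

For an arbitrary $x$ with $x(0)=a$ and $\dot x\in L^2$, let $v=\dot x-f(x,u,t)-w$ be the residual. Hestenes' functional is

$$J(x,u,p,c)=\int_0^1\{L-p^Tv+(c/2)|v|^2\}\,dt+F(x(1))=I(u,w+v)-\langle p,v\rangle+(c/2)\|v\|^2. \tag{3}$$

It is called *exact* if its infimum over $(x,u)$ equals $V(w)$.

To define "almost every," let $e_1=1$ and $e_k=\sqrt2\cos((k-1)\pi t)$ for $k\ge2$. Let $\Pi$ be the projection of $R^n$ onto a fixed set of coordinates. We take $\Pi$ to be the identity unless otherwise stated. Fix $0<\beta\le1/16$. For $N=1,2,4,\ldots$, put

$$\sigma_N=N^{-1/2-\beta},\qquad \zeta_N=\sigma_N\sum_{N\le k<2N}e_k\,\Pi\omega_k,\qquad \xi=\sum_N\zeta_N, \tag{4}$$

where the $\omega_k$ are independent standard Gaussian vectors. The function $\xi$ is continuous with probability one (Lemma 8.1).

Let $\mathcal X$ be $L^2$ or $C([0,1];R^n)$. A property holds for *almost every* $w\in\mathcal X$ if, for each $w_0\in\mathcal X$, it holds for $w_0+\xi$ with probability one. Such a property is prevalent in $\mathcal X$ in the sense of Ref. 13. In Section 3 and the appendices, constants $C$ depend only on $n$, $\beta$, and the bounds in (iii).

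## 3. Free Endpoint Problem with a Forcing Term

The role of the Riccati condition will be played by the inequality

$$\|\Pi(p_{u,w}-p_{u',w})\|^2\le K\,[G(u,w)+G(u',w)]\qquad\text{for all }u,u'. \tag{5}$$

Let $K(w)$ be the least such constant, with $K(w)=\infty$ if there is none. The sets $\{K>A\}$ are open.

**Theorem 3.1.** Let $K=K(w)<\infty$ and $c_0=K+3C_0$. Along every minimizing sequence, the costates converge in $L^2$ to the same function $\bar p$, and

$$J(x,u,\bar p,c)\ge V(w)+\tfrac12G(u,w)+\tfrac12(c-c_0)\|v\|^2.$$

Thus, for $c>c_0$, the functional is exact and its global minimizers are precisely the solutions of (1).

**Proof.** By (5), the costates of a minimizing sequence form a Cauchy sequence, and the limit satisfies

$$\|p_{u,w}-\bar p\|^2\le KG(u,w)\qquad\text{for all }u. \tag{6}$$

By (2) and (3),

$$J-V\ge G-\sqrt{KG}\,\|v\|+(c/2-C_0)\|v\|^2.$$

Now use $\sqrt{KG}\,\|v\|\le G/2+K\|v\|^2/2$. □

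To prove (5), two controls $u_0,u_1$ will be mixed. Let $x_i,p_i$ be their states and costates at $w$. Let $\Delta$ denote the value at $u_1(t)$ minus the value at $u_0(t)$, both taken along $(x_0,p_0)$. For a measurable $\alpha:[0,1]\to[0,1]$, put

$$g=\Delta H_x^T,\qquad m=(\Delta f,g)\in R^{2n},\qquad z_\alpha(t)=\int_0^t\alpha m\,ds=(X_\alpha(t),P_\alpha(t)).$$

Note that $|m|\le C$. Let $I_\alpha$ be the cost obtained when $f$ and $L$ are averaged over $u_0,u_1$ with weights $1-\alpha,\alpha$. Lemma 7.1 gives $V\le I_\alpha$ and

$$I_\alpha(w+v)=I(u_0,w)+\langle p_0,v\rangle+\int_0^1\alpha\{\Delta H+(X_\alpha+Z)^Tg\}\,dt+O\big((\|z_\alpha\|_0+[v])^2\big). \tag{7}$$

Call $u_0,u_1$ a *$\rho$-pair at $w$* if the four numbers

$$G(u_0,w),\qquad G(u_1,w),\qquad \|x_1-x_0\|_0,\qquad \|p_1-p_0\|_0$$

are less than $\rho$. Let $\Lambda(w,\rho)$ be the supremum of $\|\Pi(\dot p_1-\dot p_0)\|^2$ over these pairs. It is lower semicontinuous in $w$. The next theorem shows that, for a typical forcing, the costates of such a pair also have close derivatives.

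**Theorem 3.2.** For any $\Pi$, any $w_0\in L^2$, and $0<\rho\le1/4$,

$$E\,\Lambda(w_0+\xi,\rho)\le C\rho^{(1-\beta)/4}.$$

**Proof.** Put $\lambda=\sqrt\rho$ and $\eta=\lambda^{(3+\beta)/2}$. Fix $w$ and a $\rho$-pair at $w$. Subtracting the state equations and the costate equations, and then applying (7) with $\alpha=1$ and $v=0$, gives

$$\|z_1\|_0\le C\rho,\qquad \|\dot p_1-\dot p_0+g\|_0\le C\rho,\qquad \Big|\int_0^1\Delta H\,dt\Big|\le C\rho. \tag{8}$$

*Step 1: An additional forcing.* Let $t_1$ be $0$ or $\lambda/2$. Let $Q_j=[t_j,t_j+\lambda)$, $j\ge1$, be the consecutive intervals that fit into $[0,1]$. Let $s_0,s_1,\ldots$ be independent and uniform on $\{-1,1\}^{2n}$, with expectation denoted by $E_s$. Write $s_j''$ for the last $n$ components of $s_j$. On $Q_j$, put

$$\chi(t)=\sin^2(\pi(t-t_j)/\lambda),\qquad Z(t)=-\eta\chi(t)\Pi s_j''.$$

Let both functions vanish elsewhere, and let $v=\dot Z$. This forcing depends neither on $w$ nor on the pair.

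*Step 2: A random mixture.* Define $Y=(y,r)\in R^{2n}\times R^{2n}$ as follows. Initially, $y=s_0$ and $r=(1,\ldots,1)$. At each $t_j$, replace every component $r_i$ by $|r_i|s_{j,i}$. On $Q_j$, solve

$$\dot y=(\kappa/\lambda)\,mm^Tr,\qquad \dot r=-(\kappa/\lambda)\,mm^Ty, \tag{9}$$

where $\kappa>0$ is a small constant. Outside these intervals, $Y$ does not move.

The system (9) is skew-symmetric, so its transition matrix $\Phi(t,t_j)$ is orthogonal. It is also nonrandom. Hence $|Y|^2=4n$, and from the first replacement onward

$$E_sY=0,\qquad E_sYY^T=\mathrm{Id}. \tag{10}$$

Indeed, orthogonal maps preserve (10). A replacement preserves $y$ and each $r_i^2$, and it makes the new $r_i$ centered and uncorrelated with all other components.

Put $\alpha=\frac12+\kappa m^Tr$ on the intervals $Q_j$, and $\alpha=\frac12$ elsewhere. For small $\kappa$, we have $0\le\alpha\le1$. By (9) and (10),

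$$z_\alpha=\tfrac12z_1+\lambda(y-s_0),\qquad E_s\alpha=\tfrac12,\qquad E_s(\alpha y)=0. \tag{11}$$

In particular, $\|z_\alpha\|_0\le C\lambda$.

*Step 3: The mean cost.* Apply $E_s$ to (7). The remainder is $O(\rho)$, and $E_s\langle p_0,v\rangle=0$. The term with $\Delta H$ has mean $O(\rho)$ by (8) and (11).

According to (11), $\int\alpha X_\alpha^Tg\,dt$ splits into three parts:

- The part containing $z_1$ is $O(\rho)$.
- The part containing $s_0$ is at most $C\lambda|P_\alpha(1)|\le C\rho$ in absolute value.
- The part containing $y$ has mean zero.

Therefore,

$$E_sV(w+v)\le V(w)+C\rho-\eta\kappa\sum_j\int_{Q_j}\chi\,E_s[(m^Tr)(g^T\Pi s_j'')]\,dt. \tag{12}$$

Let $D_j$ be the diagonal matrix with entries $E_s|r_i(t_j)|$. Since $E_sr_i^2=1$ and $|r_i|\le2\sqrt n$, these entries lie in $[1/(2\sqrt n),1]$. Fix $t\in Q_j$, and put $h=D_j(0,\Pi g(t))\in R^{2n}$. Because $s_j$ is independent of the past, the expectation under the integral in (12) equals

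$$(0,m(t))^T\,\Phi(t,t_j)\,(0,h).$$

We have $m(t)^Th\ge|\Pi g(t)|^2/(2\sqrt n)$. Variation of constants and orthogonality give

$$|\Phi(t,t_j)(0,h)-(0,h)|\le\frac\kappa\lambda\int_{Q_j}|m(\tau)|\,|m(\tau)^Th|\,d\tau\le C\kappa\,|\Pi g(t)|\,\frac1\lambda\int_{Q_j}|\Pi g|\,d\tau,$$

with $C$ independent of $\kappa$. By the Schwarz inequality, the sum in (12) is therefore at least

$$\frac1{2\sqrt n}\int_0^1\chi|\Pi g|^2\,dt-C\kappa\|\Pi g\|^2.$$

Add the inequalities (12) for the two choices of $t_1$. The two functions $\chi$ sum to one on $[\lambda,1-\lambda]$, and the two end intervals cause an error of at most $C\eta\lambda\le C\rho$. Fix $\kappa$ small enough to absorb the term $C\kappa\|\Pi g\|^2$. Using (8) and taking the supremum over pairs, we obtain

$$C^{-1}\eta\,\Lambda(w,\rho)\le C\rho+\sum_{t_1\in\{0,\lambda/2\}}[V(w)-E_sV(w+v)]. \tag{13}$$

*Step 4: Averaging over $w=w_0+\xi$.* Each $v$ is a sum of at most $n/\lambda$ scalar bumps with independent signs. Add them one at a time. Conditionally on the earlier signs, Lemma 8.2 shows that each addition changes the mean of $V$ by at most $C\eta^2\lambda^{-\beta}$. The right side of (13) thus has mean at most

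$$C\rho+C\eta^2\lambda^{-1-\beta}\le C\rho.$$

Since $\rho/\eta=\rho^{(1-\beta)/4}$, the proof is complete. □

The main estimate can now be proved.

**Theorem 3.3.** For any $\Pi$, any $w_0\in L^2$, and all $A>0$,

$$\Pr\{K(w_0+\xi)>A\}\le C/A.$$

**Proof.** Let $\Pi_N$ be $\Pi$ followed by the orthogonal projection onto the frequencies $N\le k<2N$. Let $K_N$ be the least constant in (5) with $\Pi_N$ in place of $\Pi$. Then $K\le\sum_NK_N$. It suffices to prove

$$\Pr\{K_N>A\}\le CN^{-1/50}/A, \tag{14}$$

since one can then divide $A$ into parts proportional to $N^{-1/100}$ and sum over the powers of two.

Fix $N$. Write $\sigma=\sigma_N$, $\zeta=\zeta_N$, $\rho=N^{-3/4}$, $w=w_0+\xi$, and $w'=w-\zeta$. Integration by parts gives $\|\Pi_Np\|\le C/N$ for every costate. If one of the two gaps in (5) is at least $\rho/4$, the inequality for $\Pi_N$ therefore holds with the constant $CN^{-5/4}$. In proving (14), we may thus restrict the definition of $K_N$ to controls with gaps below $\rho/4$.

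*Step 1: Restriction to a circle.* Let $\zeta'$ be an independent copy of $\zeta$, and put

$$\zeta_\theta=\zeta\cos\theta+\zeta'\sin\theta,\qquad R=\max_\theta[\zeta_\theta],\qquad \varphi(\theta)=V(w'+\zeta_\theta).$$

The set

$$\mathcal N=\{u:G(u,w')<\rho/4+2C_0R\}$$

contains every control whose gap is below $\rho/4$ at some $w'+\zeta_\theta$. Hence $\varphi$ is the infimum over $u\in\mathcal N$ of the functions $I(u,w'+\zeta_\theta)$.

The derivative of such a function is $\langle p_{u,w'+\zeta_\theta},\zeta_{\theta+\pi/2}\rangle$. By (22) in Appendix A, it has the Lipschitz constant

$$W=\sup_{u\in\mathcal N}\max_\theta|\langle p_{u,w'},\zeta_\theta\rangle|+CR^2.$$

Thus $\mu=W-\varphi''$ is a nonnegative periodic measure with mass $2\pi W$ per period. Define

$$M(\theta)=W+\sup_{s>0}\frac{2\varphi(\theta)-\varphi(\theta+s)-\varphi(\theta-s)}{s^2}\le\sup_{s>0}\frac{\mu([\theta-s,\theta+s])}s.$$

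By the Hardy–Littlewood maximal inequality, the set where $M>A$ has length at most $CW/A$ per period. A rotation of $(\zeta,\zeta')$ preserves its law, leaves $W$ unchanged, and translates $\varphi$. Consequently,

$$\Pr\{M(0)>A\}\le C\,EW/A.$$

Let $u,u'$ have gaps below $\rho/4$ at $w$, and let $\Gamma$ be the sum of these gaps. Put $q=\langle p_{u,w}-p_{u',w},\zeta'\rangle$. Using $u$ at $\theta=s$ and $u'$ at $\theta=-s$ gives

$$(W-M(0))s^2\le\varphi(s)+\varphi(-s)-2\varphi(0)\le\Gamma+sq+Ws^2$$

for all real $s\neq0$. Hence $q^2\le4M(0)\Gamma$ whenever $M(0)$ is finite.

Now fix $(w',\zeta)$ with $K_N(w)>A$, and choose a pair with $\|\Pi_N(p_{u,w}-p_{u',w})\|^2>A\Gamma$. As a function of $\zeta'$, the number $q$ is a centered Gaussian variable with variance greater than $\sigma^2A\Gamma$. With probability at least $0.3$, its square exceeds its variance, and then $M(0)>\sigma^2A/4$. Fubini's theorem gives

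$$\Pr\{K_N>A\}\le C\,EW/(\sigma^2A). \tag{15}$$

*Step 2: The mean of $W$.* Since $W\le CR+CR^2$, only large $N$ need be considered. Put

$$S(\zeta)=\sup\{|\langle p_{u,w'},\zeta\rangle|:G(u,w')<\rho/2\}.$$

Treating the cases $2C_0R\le\rho/4$ and $2C_0R>\rho/4$ separately, we find

$$W\le S(\zeta)+S(\zeta')+CR^2/\rho. \tag{16}$$

Fix $w'$. The functions $(x_{u,w'}-\int_0^tw',\ p_{u,w'})$ are uniformly bounded and uniformly Lipschitz. Record their values, to an accuracy of order $\rho$, on a grid with mesh of order $\rho$. This divides the controls occurring in $S$ into at most $\exp(C/\rho)$ classes, such that any two members of a class form a $(\rho/2)$-pair at $w'$.

Choose a representative of each class. Its costate, paired with $\zeta$, gives a Gaussian variable of variance at most $C\sigma^2/N^2$. For another member of the class, the pairing differs by at most $[\zeta]\Lambda(w',\rho/2)^{1/2}$. This follows by integration by parts, because $\int_0^1\zeta\,dt=0$. The bound for Gaussian maxima in Appendix B and the independence of $\zeta$ and $w'$ yield

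$$ES\le C\sigma N^{-1}\rho^{-1/2}+\big(E[\zeta]^2\big)^{1/2}\big(E\Lambda(w',\rho/2)\big)^{1/2}. \tag{17}$$

The event $[\zeta]\le\rho/(4C_0)$ is independent of $w'$. By Lemma 8.1, it has probability at least $1/2$ for large $N$. On this event, every $(\rho/2)$-pair at $w'$ is a $\rho$-pair at $w$, and

$$\Lambda(w',\rho/2)\le2\Lambda(w,\rho)+\rho^2.$$

Theorem 3.2 therefore gives $E\Lambda(w',\rho/2)\le C\rho^{(1-\beta)/4}$.

Finally, $R\le[\zeta]+[\zeta']$, so (16), (17), and Lemma 8.1 give

$$EW/\sigma^2\le C\{N^{\beta-1/8}+N^{\beta-3(1-\beta)/32}\sqrt{\log N}+N^{-1/4}\log N\}.$$

For $\beta\le1/16$, each exponent is at most $-13/512<-1/50$. Thus (15) implies (14). □

The crude bound $W\le CR+CR^2$ would give a constant of order $N^\beta\sqrt{\log N}$ in (14). It is the mixing of controls in Theorem 3.2 that makes the constants summable.

Theorems 3.1 and 3.3 together give the principal result.

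**Theorem 3.4.** Under (i)–(iii), for almost every $w$, both among the continuous functions and in $L^2$, there are $\bar p$ and $c_0<\infty$ with the following property. For all $c>c_0$, $J(\cdot,\cdot,\bar p,c)$ is exact and has the same global minimizers as (1). For $w=w_0+\xi$, one has $\Pr\{c_0>A\}\le C/A$.

**Corollary 3.1.** For almost every $w$, each strong local minimizer $(\bar x,\bar u)$ of (1), with costate $\bar p$, is a strong local minimizer of $J(\cdot,\cdot,\bar p,c)$ for large $c$.

**Proof.** Let $\vartheta$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and to one on $[4,\infty)$. Consider the running costs

$$L+j\,\vartheta(|x-\gamma(t)|^2/r^2),$$

where $j$ is a positive integer, $r>0$ is rational, and $\gamma$ is a polynomial with rational coefficients. For almost every $w$, $K(w)$ is finite for all these countably many problems.

Suppose that $\bar u$ is optimal among the trajectories with $\|x-\bar x\|_0\le\delta$. Take $r\le\delta/4$ and $\|\gamma-\bar x\|_0<r/2$. The added term vanishes near $\bar x$. Since $x-\bar x$ is uniformly Lipschitz, the added term costs at least $j\delta/C$ on every trajectory leaving the tube. For large $j$, $\bar u$ is therefore a global minimizer of the modified problem, and Theorem 3.1 applies. □

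**Remark 3.1.** The finiteness of $K(w)$ for almost every $w$ remains true if (iii) is replaced by $|f|\le C(1+|x|)$. For each integer $j$, cut off the data outside a ball containing all trajectories with $\|w\|\le j$, and apply Theorem 3.3. In the following examples, the data are understood to be cut off outside a large ball.

**Example 3.1.** Moving the initial state does not suffice. Take $U=[-1,1]$, $w=0$, and

$$f=(u,0),\qquad L=x_1^4+x_2u,\qquad F=-x_1x_2,\qquad |a_1|<1.$$

For a residual $(0,v_2)$, the cost is $-a_1a_2+\int(x_1^4-x_1v_2)\,dt$. The optimal $x_1$ vanishes on $[|a_1|,1]$. Given $p$, choose a smooth $\phi\ne0$, supported inside this interval, with $\langle p_2,\phi\rangle\ge0$. Add $\varepsilon\phi$ to $x_1$ and take $v_2=\varepsilon^2\phi$. Then

$$J-V\le-\varepsilon^3\|\phi\|^2+O(\varepsilon^4).$$

Hence, on an open set of initial states, no choice of $p$ and $c$ is exact.

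**Example 3.2.** The order $1/A$ cannot be improved. Keep $U$ and $f$, and take $a=0$, $L=0$, $F=x_1x_2$. With $\bar w_i=\int_0^1w_i\,dt$,

$$V(w)=\bar w_1\bar w_2-|\bar w_2|.$$

If $\bar w_2\ne0$, an exact multiplier must be the gradient of $V$. The constant residual $(0,-2\bar w_2)$ then forces $c\ge1/|\bar w_2|$. For $w=\xi$, this exceeds a large $A$ with probability of order $1/A$.

## 4. Extension to Cost Perturbations and Terminal Constraints

It may be preferable to leave the dynamics unchanged. Take $w=0$, omit it from the notation, and consider the quadratic growth condition

$$\|x_u-x_{u'}\|^2\le K_1[G(u)+G(u')]\qquad\text{for all }u,u'. \tag{18}$$

**Theorem 4.1.** For Lebesgue almost every initial state, (18) implies (5) with a finite constant.

**Proof.** By Appendix A, the optimal value is Lipschitz and semiconcave in $a$. By Alexandrov's theorem, for almost every $a$ its symmetric second differences with step $h$ are bounded below by a constant times $-|h|^2$. Using $u$ at $a+h$ and $u'$ at $a-h$ gives, for some $K_0\ge1$,

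$$0\le G(u)+G(u')+(p_u(0)-p_{u'}(0))^Th+(K_0/4)|h|^2\qquad\text{for all }h.$$

Therefore,

$$|p_u(0)-p_{u'}(0)|^2\le K_0[G(u)+G(u')]. \tag{19}$$

Fix $u_0,u_1$ and a time $t$. Put

$$h=x_1(t)-x_0(t),\qquad q=p_1(t)-p_0(t),\qquad \Gamma=G(u_0)+G(u_1).$$

Let $u_{ij}$ equal $u_i$ before $t$ and $u_j$ afterward. Let $T_i(x)$ be the remaining cost from $(t,x)$ under $u_i$. Its gradient is Lipschitz and equals $p_i(t)$ at $x_i(t)$. Hence,

$$G(u_{01})+G(u_{10})=\Gamma+(T_1-T_0)(x_0(t))-(T_1-T_0)(x_1(t))\le\Gamma+|q||h|+C|h|^2.$$

The difference $p_{u_{01}}-p_0$ equals $q+O(|h|)$ at time $t$. On $[0,t]$, it solves a homogeneous linear equation with bounded coefficients. Since $G(u_{10})\ge0$, inequality (19) for $u_{01},u_0$ gives

$$|q|^2\le CK_0(\Gamma+|q||h|+|h|^2).$$

Thus $|q|^2\le CK_0\Gamma+CK_0^2|h|^2$. Integrate over $t$ and use (18). □

**Theorem 4.2.** Replace $L$ by $L+\ell(t)^Tx$.

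(a) For every initial state, (18) holds with a finite constant for almost every continuous $\ell$.

(b) For almost every continuous $\ell$, (5) holds with a finite constant for almost every initial state, so that Theorem 3.1 applies.

**Proof.** Introduce $n$ new states $\tilde x$, with $d\tilde x/dt=\ell$ and $\tilde x(0)=0$. By integration by parts, the perturbed cost is the one with running cost $L-\tilde x^Tf$ and terminal cost $F+\tilde x^Tx$. The costate of $\tilde x$ satisfies

$$d\tilde p/dt=f,\qquad \tilde p(1)=x(1),$$

so $\tilde p=x$. Regard $\ell$ as a forcing, and let $\Pi$ project onto the new coordinates. Then (5) becomes (18), and (a) follows from Theorem 3.3 and Remark 3.1.

The least constant in (18) is lower semicontinuous in $(\ell,a)$. Part (b) therefore follows from Fubini's theorem and Theorem 4.1. □

For a tracking term $|x-x_d(t)|^2$, changing $\ell$ amounts to changing the reference signal $x_d$.

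Now return to (1) and impose $\psi(x(1))=y$, where $\psi:R^n\to R^l$ and its first two derivatives are bounded and continuous. Let $\nu(y)$ be the optimal value, and put

$$\hat J=J(x,u,p,c_1)+b^T[\psi(x(1))-y]+(c_2/2)|\psi(x(1))-y|^2.$$

Exactness now means $\inf\hat J=\nu(y)$. Taking a zero residual shows that it requires, for some $b$ and $\gamma\geq0$,

$$\nu(y')\ge\nu(y)-b^T(y'-y)-(\gamma/2)|y'-y|^2\qquad\text{for all }y'\in R^l. \tag{20}$$

**Theorem 4.3.** For almost every $w$, and for almost every $y$ with $\nu(y)<\infty$, there are $\bar p,\bar b,c_1,c_2$ making $\hat J$ exact if and only if (20) holds for some $b,\gamma$.

**Proof.** Consider the free endpoint problems with terminal costs $F+(j/2)|\psi-s|^2$, where $j=1,2,\ldots$ and $s\in R^l$. By Theorem 3.3 and Fubini's theorem, for almost every $w$ they all have $K(w)<\infty$ unless $s$ belongs to a null set $\mathcal S$.

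Fix such a $w$ and an integer $j$. To each pair $(y,b)$ satisfying (20) with $\gamma=j/2$, associate $s=y-b/j$. Adding the inequalities (20) for two pairs gives

$$(s-s')^T(y-y')\ge\tfrac12|y-y'|^2.$$

Thus $y$ is a Lipschitz function of $s$, and the targets associated with $\mathcal S$ form a null set. Discard these targets for all $j$.

For a remaining $y$ satisfying (20), choose $j\ge2\gamma$. We have

$$(j/2)|\psi-s|^2=b^T(\psi-y)+(j/2)|\psi-y|^2+|b|^2/(2j).$$

By (20), the corresponding free endpoint problem has the value $\nu(y)+|b|^2/(2j)$. Theorem 3.1 for that problem gives exactness with $\bar b=b$ and $c_2=j$. □

Since $\nu$ is bounded below, Alexandrov's theorem gives (20) almost everywhere in any open set on which $\nu$ is finite and locally convex or semiconcave.

## 5. Convergence of the Iteration

Tolerances are allowed in the subproblems, so minimizers need not exist.

**Algorithm 5.1**

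(i) Take any $p^{(0)}\in L^2$, and set $i=0$.

(ii) Find $(x^{(i)},u^{(i)})$ at which $J(\cdot,\cdot,p^{(i)},c)$ is within $\varepsilon_i^2$ of its infimum. Let $v^{(i)}$ be the residual.

(iii) Set $p^{(i+1)}=p^{(i)}-cv^{(i)}$, increase $i$, and return to (ii).

**Theorem 5.1.** Suppose that $K<\infty$, as holds for almost all data by Theorems 3.3 and 4.2. Let $c_0=K+3C_0$ and $c>2c_0$. Then

$$\|p^{(i+1)}-\bar p\|\le\frac{c_0}{c-c_0}\,\|p^{(i)}-\bar p\|+6\sqrt c\,\varepsilon_i,$$

$$G(u^{(i)},w)\le2c_0\|v^{(i)}\|^2+2\varepsilon_i^2.$$

If the tolerances vanish or decrease geometrically, then the multiplier errors, residuals, and optimality gaps tend to zero geometrically from every starting value.

**Proof.** Omit the index, and write $p^+=p-cv$ and $G=G(u,w)$. By (3), $I(u,w+v)\le V(w+v)+\varepsilon^2$. Applying (2) along a minimizing sequence gives

$$V(w+v)\le V(w)+\langle\bar p,v\rangle+C_0\|v\|^2.$$

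Together with (2) and (6), this yields

$$G\le\sqrt{KG}\,\|v\|+2C_0\|v\|^2+\varepsilon^2.$$

Hence $G\le(K+4C_0)\|v\|^2+2\varepsilon^2$, which proves the second estimate.

The gradient of (3) in $v$ is $p_{u,w+v}-p^+$. A gradient step cannot decrease $J$ by more than $\varepsilon^2$, so (2) gives

$$\|p_{u,w+v}-p^+\|^2\le(2c+4C_0)\varepsilon^2\le3c\,\varepsilon^2.$$

It follows that

$$\|p^+-\bar p\|\le\sqrt{3c}\,\varepsilon+C_0\|v\|+\sqrt{KG}\le c_0\|v\|+3\sqrt c\,\varepsilon.$$

Insert $c\|v\|\le\|p-\bar p\|+\|p^+-\bar p\|$ and rearrange. □

With terminal constraints, take $c_1=c_2=c$ and add the update $b^+=b+c[\psi(x(1))-y]$. Call a solution *regular* if it is the member $u_0$ of a family of controls $u_\tau$, $\tau\in R^l$, with two properties:

- The cost and $\psi(x(1))$, under the forcing $w+v$, have Lipschitz derivatives in $(\tau,v)$ near zero.
- The derivative of $\psi(x(1))$ in $\tau$ is nonsingular at zero.

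The rank and controllability conditions of Ref. 3 provide such a family when the data are smooth in $u$ and the control stays away from the boundary of a Euclidean set $U$.

**Theorem 5.2.** Suppose that $\hat J$ is exact for $\bar\pi=(\bar p,\bar b)$ and some penalty constants, as in Theorem 4.3, and that a regular solution exists. Suppose also that each iterate is a global minimizer of its subproblem. For any starting multipliers and any ratio in $(0,1)$, a sufficiently large $c$ gives linear convergence to $\bar\pi$ in $L^2\times R^l$ with that ratio.

**Proof.** Let $z=(v,y-\psi(x(1)))$. Let $D(z)$ be the optimal cost for prescribed $z$, minus $\nu(y)+\langle\bar\pi,z\rangle$. Exactness gives $D(z)\ge-B\|z\|^2/2$ for some $B$.

By the implicit function theorem, $D$ has near zero a majorant with Lipschitz gradient that vanishes at zero. The lower bound forces this gradient to vanish at zero as well. After enlarging $B$, we get $D(z)\le B\|z\|^2/2$ in a ball $\|z\|\le\delta$.

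Let $q=(p,b)-\bar\pi$, with $\|q\|\le c\delta$ and $c>B$. The next residual $z$ minimizes $D(z)-\langle q,z\rangle+c\|z\|^2/2$. Comparison with $q/(c+B)$ gives

$$\|q-(c-B)z\|^2\le\frac{2B}{c+B}\,\|q\|^2.$$

The next error $q-cz$ therefore satisfies

$$\|q-cz\|\le\Big\{\sqrt{\frac{2B}{c+B}}+\frac{2B}{c-B}\Big\}\|q\|.$$

For large $c$, the assertion follows by induction. □

## 6. Conclusions

For free endpoint problems satisfying (i)–(iii), the second-order hypotheses of the classical theory can be dropped for almost every continuous forcing, and the conclusions become global. The control set may be discrete, the control may enter linearly, and nothing need be known about switchings. Example 3.1 shows that exceptional problems exist.

The perturbations (4) are continuous but rough. The bound $\beta\le1/16$ has not been optimized, and nothing is claimed for almost every smooth perturbation. The convergence results presuppose global minimization of the subproblems, and they do not assert convergence of the controls. With terminal constraints, condition (20) remains a hypothesis.

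## 7. Appendix A: Expansion of the Cost

Gronwall's inequality and (iii) bound $p_{u,w}$ and $\dot p_{u,w}$. The difference $h=x_{u,w+v}-x_{u,w}$ satisfies

$$|h(t)|\le[v]+C\int_0^t|h|\,ds,$$

so $\|h\|_0\le C[v]$. The costate equation gives the same bound for the changes in $p$ and $\dot p$. Integration by parts then yields

$$|\langle p_{u,w},v\rangle|\le C\Big(|Z(1)|+\int_0^1|Z|\,dt\Big), \tag{21}$$

$$|\langle p_{u,w+v}-p_{u,w},v'\rangle|\le C[v][v']. \tag{22}$$

**Lemma 7.1.** The expansion (7) holds, and $V\le I_\alpha$.

**Proof.** Let $f_\alpha,H_\alpha$ be the averaged functions, and let $x_0+h$ be the averaged state with forcing $w+v$. Then

$$\dot h=\alpha\Delta f+v+e,\qquad e=f_\alpha(x_0+h)-f_\alpha(x_0),\qquad |e|\le C|h|.$$

Put $\delta=\|z_\alpha\|_0+[v]$. Gronwall's inequality gives $\|h\|_0\le C\delta$. By the definition of $H$, the difference $I_\alpha(w+v)-I(u_0,w)$ equals

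$$\int_0^1\{H_\alpha(x_0+h,p_0)-H(x_0,u_0,p_0)-p_0^T\dot h+p_0^Tv\}\,dt+F(x_0(1)+h(1))-F(x_0(1)).$$

Expand in $h$, integrate $p_0^T\dot h$ by parts, and use the costate equation. The result is

$$\langle p_0,v\rangle+\int_0^1\alpha(\Delta H+h^Tg)\,dt+O(\delta^2).$$

Finally, $h-X_\alpha-Z=\int_0^te\,ds$, so

$$\int_0^1\alpha(h-X_\alpha-Z)^Tg\,dt=\int_0^1e^T[P_\alpha(1)-P_\alpha(t)]\,dt=O(\delta^2).$$

This proves (7).

Every $\alpha$ is a weak-* limit of indicator functions, and indicator functions correspond to ordinary controls. The dynamics and the running cost are affine in $\alpha$, so the states converge uniformly and the costs converge. Hence $V\le I_\alpha$. □

The case $\alpha=0$ is (2). Thus $p_{u,w}$ is the gradient of $I(u,\cdot)$, and the right side of (21) also bounds the changes in $I$ and $V$. The same calculation, with $h(t)\ne0$ at the starting time, shows that the remaining cost under a fixed control has the costate as its gradient in the starting state. This gradient is uniformly bounded and Lipschitz.

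## 8. Appendix B: Gaussian Estimates

The following standard bound is used. If $k$ centered Gaussian variables have variances at most $s^2$, then the largest of their absolute values has mean square at most $Cs^2\log(2k)$. Independence is not required.

**Lemma 8.1.** We have

$$E\|\zeta_N\|_0^2\le C\sigma_N^2N\log(2N),\qquad E[\zeta_N]^2\le C\sigma_N^2N^{-1}\log(2N).$$

In particular, the series (4) converges uniformly with probability one.

**Proof.** The case $N=1$ is immediate. For $N\ge2$, $\zeta_N$ and its primitive are trigonometric polynomials of degree below $2N$. Their pointwise variances are at most $C\sigma_N^2N$ and $C\sigma_N^2/N$. By Bernstein's inequality, each supremum is at most twice the maximum over $CN$ equally spaced points. Apply the bound for Gaussian maxima. □

**Lemma 8.2.** Let $e$ be a unit coordinate vector with $\Pi e=e$. Let

$$Z(t)=\eta\sin^2(\pi(t-t_0)/\lambda)\,e$$

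on $[t_0,t_0+\lambda]\subset[0,1]$, and let $Z=0$ elsewhere. For $v=\dot Z$ and $w=w_0+\xi$, with any $w_0\in L^2$,

$$|E\{V(w+v)+V(w-v)-2V(w)\}|\le C\eta^2\lambda^{-\beta}.$$

**Proof.** Put $D(w)=V(w+v)-V(w)$. By (21), $|D|\le C\eta\lambda$. The quantity to be estimated is $|ED(w)-ED(w-v)|$.

Let $v_k$ be the coefficients of $v$ in the basis $e_k$. By the Cameron–Martin formula (Ref. 17), the $L^1$ distance between the laws of $\xi$ and $\xi-v$ is at most

$$\Big(\sum_N\sigma_N^{-2}\sum_{N\le k<2N}|v_k|^2\Big)^{1/2}\le\Big(\sum_kk^{1+2\beta}|v_k|^2\Big)^{1/2}.$$

Now $k^{1+2\beta}\le\lambda^{-1-2\beta}+\lambda^{1-2\beta}k^2$, while

$$\sum_k|v_k|^2\le C\eta^2\lambda^{-1},\qquad \sum_kk^2|v_k|^2\le C(\|v\|^2+\|\dot v\|^2)\le C\eta^2\lambda^{-3}.$$

The distance is therefore at most $C\eta\lambda^{-1-\beta}$. Multiplying by the bound for $D$ proves the lemma. □
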